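# The Only Conditional-Cost Criterion with Stationary Optimal Policies in Stochastic Shortest Paths with Dead-Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

When a goal cannot be reached with certainty, a planner needs a criterion that weighs cost against failure. Roche, Watanabe, and Chanel proposed to impose a threshold on the success probability and to ignore the cost of failed runs. Optimal policies for their criterion, SCC-SSP, must track the accumulated cost, and we observe that they may crash on purpose. We determine whether any other way of scoring the successful runs avoids this.

We consider all continuous criteria that ignore the cost of failures, prefer the lower of two deterministic costs, and do not depend on the unit or origin of cost. For every threshold strictly between 0 and 1, exactly one such ranking always has stationary optimal policies. Every other one needs $\Theta(B)$ memory states on instances with budget $B$. Without a threshold, no such ranking has this property.

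The exceptional criterion, which we call the entropic conditional cost, equals the conditional mean when the safety constraint is tight and never rewards failure. It can be optimized in polynomial time by a convex program on the original state space, with cycles allowed and with no budget or integrality assumption.

## 1 Introduction

A stochastic shortest path (SSP) problem asks for a policy of least expected cost to a goal (Bertsekas and Tsitsiklis 1991). Much of its usefulness comes from the existence of an optimal policy that reads only the current state. Once dead-ends are unavoidable, the expected cost has to be replaced, and the literature offers several replacements. Some put safety strictly first and allow no trade-off. Some charge for failed runs, which can make an early crash attractive. Others give up stationary policies.

The Safety-constrained Conditional-Cost SSP (SCC-SSP) of Roche, Watanabe, and Chanel (2026) rests on two principles: the operator states the required success probability $p$, and only successful runs count towards efficiency. SCC-SSP scores these runs by their mean cost. Its authors show that stationary policies are then insufficient, and they solve the problem by adding the accumulated cost to the state, assuming integer costs and a budget $B$.

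The two principles do not force the use of the mean. One could use a tail average, a variance correction, or any nonlinear function of the success probability and the cost distribution. We show that, among all these choices, exactly one removes the need for augmentation. If $\mu$ is the distribution of cost on successful runs, with total mass equal to the success probability, that choice is

$$H_p(\mu)=\inf\Big\{\mathbb E_Q[C]\;:\;Q\text{ a probability distribution},\ \sum_c Q(c)\ln\frac{Q(c)}{\mu(c)}\le\ln\frac1p\Big\}.\tag{1}$$

We make three contributions:

- We introduce the entropic conditional cost (1). It enforces the threshold and, unlike the conditional mean, never improves when a success is replaced by a failure (Section 3).
- We show that it has a stationary optimal policy in every finite MDP. An $\varepsilon$-optimal one that satisfies the threshold without error can be computed in time polynomial in the input size and $\log(1/\varepsilon)$ (Section 4).
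- We prove our main result: every other criterion in the class needs memory linear in $B$, even with randomized controllers. No convexity, differentiability, or expected-utility form is assumed (Section 5).

## 2 Background and Related Work

### Definitions

A goal-oriented MDP has finite sets of states and actions, transition probabilities $T(s,a,s')$, strictly positive costs $c(s,a,s')$, and a set of goals. A *dead-end* is a state from which no goal is reachable. Runs stop at goals and dead-ends, and the initial state $s_0$ is neither. The MDP is *acyclic* if no run can visit a state twice.

Policies may be randomized and history-dependent. A *stationary* policy draws its action from a distribution that depends only on the current state. A *$k$-state controller* draws it from a distribution that depends on the current state and on a memory value in $\{1,\dots,k\}$. The memory is updated, possibly at random, after each observed transition. A *mixture* draws one controller before execution.

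Let $C$ be the total cost of a run. The *success law* of a policy $\pi$ is the measure

$$\mu^\pi(X)=\mathbb P^\pi(\text{a goal is reached and }C\in X).$$

Its mass $|\mu^\pi|$ is the success probability, whose maximum over policies is denoted $P^*$. The conditional mean is $E_c(\mu)=\sum_c c\,\mu(c)/|\mu|$. SCC-SSP minimizes $E_c(\mu^\pi)$ subject to $|\mu^\pi|\ge p$.

For a probability distribution $Q$, write $\mathrm{KL}(Q\|\mu)=\sum Q\ln(Q/\mu)$. Then

$$\mathrm{KL}(Q\|\mu)=\mathrm{KL}\big(Q\,\big\|\,\mu/|\mu|\big)+\ln\frac1{|\mu|}.\tag{2}$$

We use the standard properties of relative entropy: joint convexity, weak lower semicontinuity, the chain rule, and the data-processing inequality (Dupuis and Ellis 1997). The unit mass at $c$ is $\delta_c$, and $\|\cdot\|$ is the Euclidean norm.

### Related Work

**Criteria for Dead-Ends.** S3P (Teichteil-Königsbuch 2012) and MCMP (Trevizan, Teichteil-Königsbuch, and Thiébaux 2017) maximize the success probability before considering cost. Finite penalties (Kolobov, Mausam, and Weld 2012) and constrained MDPs (Altman 1999) have stationary optima but count the cost of failed runs. GUBS (Freire and Delgado 2017) and SCC-SSP require cost-dependent policies. For SCC-SSP, Roche, Watanabe, and Chanel (2026, Proposition 2) give an instance on which stationary policies and their mixtures are suboptimal.

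**Characterizations of Objectives.** Exponential utility admits dynamic programming (Howard and Matheson 1972). Marthe, Garivier, and Vernade (2023) prove that linear and exponential utilities are, up to equivalence, the only continuous objectives optimized by distributional backward induction. Kupper and Schachermayer (2009) obtain a related result from time consistency. Our requirement is weaker, since a small controller only has to be optimal from the initial state. The criterion it selects is not an expected utility.

**Entropic Methods.** Entropic value-at-risk (EVaR) is the largest mean cost over a relative-entropy ball (Ahmadi-Javid 2012). Su, Grand-Clément, and Petrik (2025) show that it has stationary optimal policies in transient MDPs. Formula (1) is the optimistic form of EVaR, applied to the unnormalized success law, so that the radius becomes a safety threshold. Our convex program follows the variational approach to risk-sensitive control (Todorov 2006; Anantharam and Borkar 2017).

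**Proof Techniques.** Studying a nonlinear preference through its local linear approximations is an idea of Machina (1982). To avoid assuming that derivatives exist, we use proximal subgradients and quadratic penalization (Clarke et al. 1998).

## 3 The Entropic Conditional-Cost SSP Problem

### Conditional Criteria

Fix $p\in[0,1)$. A *law* is a finitely supported measure $\mu$ on $(0,\infty)$ with $0<|\mu|\le1$. It is *feasible* if $|\mu|\ge p$. The value $p=0$ represents planning without a threshold.

**Definition 1 (Conditional criterion).** *A* conditional criterion *is a real function $f$ on feasible laws with the following properties.*

- **(A1) Continuity.** *If feasible laws $\mu_n$, supported in a common bounded interval, converge weakly to a feasible law $\mu$, then $f(\mu_n)\to f(\mu)$.*
- **(A2) Invariance.** *Let $\tau(c)=\alpha c+\beta$ with $\alpha>0$, and let $\tau\mu$ be the image of $\mu$. Then $f(\mu)\le f(\nu)$ if and only if $f(\tau\mu)\le f(\tau\nu)$, whenever all costs involved are positive.*
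- **(A3) Sensitivity.** *$f(q\delta_1)<f(q\delta_2)$ for every feasible mass $q$.*

The planner minimizes $f(\mu^\pi)$ over policies with a feasible success law. Failed runs are ignored because $f$ sees only $\mu^\pi$. Property (A2) says that the ranking survives a change from minutes to seconds, or a fixed launch cost added to every run. The conditional mean satisfies all three properties, as do the conditional mean plus standard deviation and the mean of the cheapest portion of $\mu$ of mass $p>0$.

**Definition 2 (Memory requirement).** *Consider acyclic MDPs that have a feasible policy, integer costs, and no run costing more than $B$. Let $\operatorname{mem}_f(B)$ be the least $k$ such that each of them has an $f$-optimal policy that is a mixture of $k$-state controllers. It is infinite if there is no such $k$.*

For $p>0$ we have $\operatorname{mem}_f(B)\le B$. Indeed, an optimum exists by compactness. In the acyclic MDP on pairs (state, accumulated cost), its visiting probabilities are reproduced by a stationary policy (Altman 1999). This is the augmentation used for SCC-SSP.

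### Why the Conditional Mean Falls Short

Conditioning removes the reward for cheap failures, but it creates a reward for discarding expensive successes. Suppose the first step reaches the goal at cost 1 with probability $1/2$, and otherwise reaches a state $s$ at cost 9. At $s$, one action enters the goal and another enters a dead-end, each at cost 1.

Choosing the goal with probability $q$ gives success probability $(1+q)/2$ and conditional mean $(1+10q)/(1+q)$, which increases with $q$. For $p=3/4$, the SCC-SSP optimum is therefore $q=1/2$. Half of the agents that stand one sure step from the goal are told to crash.

### The Entropic Conditional Cost

For $0<p<1$, the *entropic conditional cost* is defined by (1), with $\inf\emptyset=+\infty$. The definition also applies to the countably supported success laws of cyclic MDPs. By (2), the distribution $Q$ may deviate from the conditional cost distribution by a relative entropy of $\ln(|\mu|/p)$. Safety beyond the threshold thus earns a reduction of the score.

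**Proposition 1 (Basic properties).** *Let $0<p<1$.*

1. *If $|\mu|<p$, then $H_p(\mu)=+\infty$. Otherwise $H_p(\mu)\le E_c(\mu)$, with equality when $|\mu|=p$.*
2. *Turning failures into successes of any cost, or lowering the cost of successes, never increases $H_p$.*
3. *If $H_p(\mu)\le t$ with $t>0$, then $\sum_c e^{-\theta c}\mu(c)\ge p\,e^{-\theta t}$ for every $\theta>0$, and $\mu((0,t/\epsilon])\ge p\,\epsilon^\epsilon-\epsilon$ for every $\epsilon\in(0,1)$.*
4. *On feasible laws, $H_p$ is a conditional criterion.*

Part 3 gives the score an operational meaning. At every discount rate, a policy of score $t$ is at least as good as arriving at cost $t$ with probability $p$.

*Proof.* Part 1 follows from (2), since $Q=\mu/|\mu|$ is admissible when $|\mu|\ge p$ and is the only admissible choice when $|\mu|=p$.

For Part 2, adding mass to $\mu$ cannot increase $\mathrm{KL}(Q\|\mu)$. If costs are lowered by a stochastic map, apply the same map to $Q$ and use data processing.

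For Part 3, Jensen's inequality gives $\sum_c e^{-\theta c}\mu(c)\ge\exp(-\theta\,\mathbb E_Q[C]-\mathrm{KL}(Q\|\mu))$, which proves the first claim. The left side is at most $\mu((0,t/\epsilon])+e^{-\theta t/\epsilon}$. Taking $\theta=\epsilon\ln(1/\epsilon)/t$ proves the second.

For Part 4, the identities $H_p(\tau\mu)=\tau(H_p(\mu))$ and $H_p(q\delta_c)=c$ give (A2) and (A3). Let $\mu_n\to\mu$ as in (A1). Weak limit points of the minimizers $Q_n$ are admissible for $\mu$, so $\liminf H_p(\mu_n)\ge H_p(\mu)$.

It remains to bound the upper limit. If $|\mu|=p$, then $H_p(\mu_n)\le E_c(\mu_n)\to H_p(\mu)$. If $|\mu|>p$, mix a minimizer with a little of $\mu/|\mu|$ to get a nearly optimal $Q$ for which the constraint is strict. Take small disjoint intervals around the atoms of $\mu$, and spread each atom of $Q$ over its interval in proportion to $\mu_n$. The resulting relative entropies and means converge to those of $Q$. Hence $\limsup H_p(\mu_n)\le H_p(\mu)$. □

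### Structure of Optimal Policies

**Theorem 1 (Uniqueness).** *Let $f$ be a conditional criterion with threshold $0<p<1$. The following are equivalent.*

- *(i) Every acyclic MDP with a feasible policy has an $f$-optimal stationary policy.*
- *(ii) $\liminf_{B\to\infty}\operatorname{mem}_f(B)/B=0$.*
- *(iii) For all feasible laws, $f(\mu)\le f(\nu)$ if and only if $H_p(\mu)\le H_p(\nu)$.*

*In particular, $\operatorname{mem}_f(B)=\Theta(B)$ for every other ranking. For $p=0$, no conditional criterion satisfies (ii).*

Clearly (i) implies (ii). Section 4 shows that (iii) implies (i), and Section 5 proves the rest.

## 4 Policy Optimization

In this section the MDP may have cycles and arbitrary positive costs.

**Theorem 2 (Stationarity and complexity).** *Let $0<p<1$ and $p\le P^*$. The minimum of $H_p(\mu^\pi)$ over all policies is finite and is attained by a stationary policy. If the data are rational and $p<P^*$, a stationary policy with success probability at least $p$ and score within $\varepsilon$ of the minimum can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

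When $p=P^*$, Proposition 1 shows that the problem is exactly S3P.

### Reformulation as a Convex Program

The variables describe the auxiliary distribution $Q$ in (1). Introduce $y(s,a,s')\ge0$ for each possible transition that does not enter a dead-end. Put $y(s,a)=\sum_{s'}y(s,a,s')$ and $y(s)=\sum_a y(s,a)$. Call $y$ a *flow* if

$$y(s)=\mathbf 1[s=s_0]+\sum_{u,a}y(u,a,s)$$

for every non-terminal $s$. Define

$$R_s(y)=\sum_{a,s'}y(s,a,s')\ln\frac{y(s,a,s')}{y(s,a)\,T(s,a,s')},\qquad R(y)=\sum_sR_s(y),$$

where terms with $y(s,a,s')=0$ vanish. Each $R_s$ is continuous, convex, and nonnegative. The program is

$$\min\ c\cdot y\quad\text{subject to}\quad y\text{ a flow},\quad R(y)\le\ln(1/p).\tag{3}$$

**Proposition 2 (Equivalence).**

1. *For any policy $\pi$ and any $Q$ with finite mean and finite $\mathrm{KL}(Q\|\mu^\pi)$, there is a flow $y$ with $c\cdot y=\mathbb E_Q[C]$ and $R(y)\le\mathrm{KL}(Q\|\mu^\pi)$.*
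2. *For any flow $y$, let $\pi_y(a\mid s)=y(s,a)/y(s)$, with an arbitrary choice where $y(s)=0$. There is a $Q$ with $\mathbb E_Q[C]\le c\cdot y$ and $\mathrm{KL}(Q\|\mu^{\pi_y})\le R(y)$.*

*Proof.* For Part 1, lift $Q$ to successful runs by dividing the mass $Q(c)$ among the runs of cost $c$ in proportion to $\mathbb P^\pi$. This preserves the relative entropy. Runs have finite expected length under $Q$, because costs are bounded away from zero. The expected transition counts therefore form a flow $y$ with $c\cdot y=\mathbb E_Q[C]$.

Let $\xi$ range over histories ending in a non-terminal state $s(\xi)$. The chain rule gives

$$\mathrm{KL}(Q\|\mathbb P^\pi)=\sum_\xi Q(\xi)\,\mathrm{KL}\big(Q(\cdot\mid\xi)\,\|\,\pi(\cdot\mid\xi)\big)+\sum_{\xi,a}Q(\xi,a)\,\mathrm{KL}\big(Q(\cdot\mid\xi,a)\,\|\,T(s(\xi),a,\cdot)\big).$$

The rearrangement is valid because the negative terms at $\xi$ total $O(Q(\xi))$, and $\sum_\xi Q(\xi)$ is the expected length. The first sum is nonnegative. Grouping the second by $(s(\xi),a)$ and using convexity shows that it is at least $R(y)$.

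For Part 2, let $Q$ be the Markov chain that picks $(a,s')$ at $s$ with probability $y(s,a,s')/y(s)$. Its expected visit counts $n(s)$ form the least nonnegative solution of its balance equations. The numbers $y(s)$ also solve these equations, so $n(s)\le y(s)$. The chain therefore reaches a goal almost surely, at expected cost at most $c\cdot y$. It chooses actions as $\pi_y$ does, so

$$\mathrm{KL}(Q\|\mathbb P^{\pi_y})=\sum_{s:\,y(s)>0}\frac{n(s)}{y(s)}R_s(y)\le R(y).$$

Passing from runs to their costs cannot increase the relative entropy. □

### Complete Algorithm

*Proof of Theorem 2.* Compute a deterministic stationary policy of success probability $P^*$ by linear programming. Its expected transition counts conditioned on success solve a linear system. They form a flow $y_0$ with $R(y_0)\le\ln(1/P^*)$, by the proof of Proposition 2.

Let $U=c\cdot y_0$, and let $Y$ be the polytope of flows of cost at most $U$. It is compact, so (3) has an optimal solution $y^*\in Y$. By Proposition 2, $\pi_{y^*}$ is optimal among all policies.

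Now assume $p<P^*$ and $\varepsilon\le U$. Put

$$\kappa=1-\frac p{P^*}\le\ln\frac{P^*}p,\qquad t=\frac{\varepsilon}{2U},\qquad \Phi(y)=c\cdot y+\frac{2U}{t\kappa}\max\Big\{0,\ R(y)-\ln\frac1p\Big\}.$$

The function $\Phi$ is convex, can be evaluated to any precision in polynomial time, and is bounded on $Y$ by a number of polynomial bit length.

The ellipsoid method approximately optimizes a linear function over a convex body, given inscribed and circumscribed balls and an approximate membership test. Its running time is polynomial in the encoding length and the number of bits of accuracy (Grötschel, Lovász, and Schrijver 1988, Section 4.3). Apply it to a truncated epigraph of $\Phi$ over $Y$, inside the affine hull of $Y$, and move the output slightly towards the centre of the inscribed ball. This gives a rational $y\in Y$ with

$$\Phi(y)\le c\cdot y^*+\varepsilon/2\le2U.$$

Hence $R(y)\le\ln(1/p)+t\kappa$. Since $R(y_0)\le\ln(1/p)-\kappa$, the flow $y'=(1-t)y+ty_0$ is feasible for (3). Its cost is at most $c\cdot y^*+\varepsilon$. Return $\pi_{y'}$. Its score is at most $c\cdot y'$ by Proposition 2, so its success probability is at least $p$ by Proposition 1. □

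## 5 Uniqueness of the Criterion

Fix a conditional criterion $f$ with $0\le p<1$. The proof has three layers. We first normalize $f$ and define its marginal costs. We then show that sublinear memory forces them to be exponential. Finally, invariance turns this into a differential equation in the success probability, and the threshold supplies the initial condition.

### Normalization and Marginal Costs

**Lemma 1 (Normalization).** *There is a function $\rho$ that satisfies (A1), ranks feasible laws as $f$ does, and satisfies $\rho(q\delta_c)=c$ and $\rho(\tau\mu)=\tau(\rho(\mu))$.*

*Proof.* By (A2) and (A3), $f(q\delta_c)$ is strictly increasing in $c$. For feasible $q'$ near $q$, continuity gives $f(q\delta_1)<f(q'\delta_2)<f(q\delta_3)$. Contracting costs towards 2 gives $f(q'\delta_2)=f(q\delta_2)$. So this value is independent of $q$, and by (A2), $f(q\delta_c)=g(c)$ for a continuous strictly increasing $g$.

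Let $\tau_\alpha(c)=1+\alpha(c-1)$. As $\alpha\downarrow0$, $\tau_\alpha\mu\to|\mu|\delta_1$, so $f(\tau_\alpha\mu)$ eventually lies in the open range of $g$. For such $\alpha\le1$, define

$$\rho(\mu)=\tau_\alpha^{-1}\big(g^{-1}(f(\tau_\alpha\mu))\big).$$

By (A2), decreasing $\alpha$ does not change this value. One $\alpha$ serves for any two laws, and for the tail of any convergent sequence. This gives the ranking and continuity. Finally, for small $\alpha$ the laws $\tau_\alpha\mu$ and $\delta_{\tau_\alpha(\rho(\mu))}$ are tied. Applying $\tau_\alpha\tau\tau_\alpha^{-1}$ to both gives $\rho(\tau\mu)=\tau(\rho(\mu))$. □

A *grid* is a set $\Gamma=\{h,2h,\dots,Nh\}$. A law on $\Gamma$ is *interior* if all its masses are positive and their sum is less than 1. An interior law may have mass exactly $p$.

**Definition 3 (Marginal cost).** *A vector $v\in\mathbb R^\Gamma$ is a* marginal cost *if there are a feasible interior law $\mu$ and $K\ge0$ such that*

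$$\rho(\nu)\ge\rho(\mu)+\langle v,\nu-\mu\rangle-K\|\nu-\mu\|^2\tag{4}$$

*for all feasible laws $\nu$ on $\Gamma$ near $\mu$.*

**Lemma 2 (First-order condition).** *Let $Z$ be a compact convex subset of a Euclidean space, and let $\psi:Z\to\mathbb R$ and $m:Z\to\mathbb R^\Gamma$ be $C^1$. Suppose every $m(z)$ is an interior law and at least one is feasible. Then there are marginal costs $v_j$ and points $z_j\in Z$ such that*

$$\langle v_j,Dm(z_j)(z-z_j)\rangle\ge\langle\nabla\psi(z_j),z-z_j\rangle\qquad\text{for all }z\in Z,\tag{5}$$

*and $z_j$ converges to a minimizer of $\rho(m(z))-\psi(z)$ over the $z$ with $m(z)$ feasible.*

*Proof.* Take a compact neighbourhood of $m(Z)$ consisting of interior laws. Over feasible $\nu$ in it and $z\in Z$, let $(\nu_j,z_j)$ minimize

$$\rho(\nu)+j\|\nu-m(z)\|^2-\psi(z).$$

The minimum is at most that of the original problem. Hence $\|\nu_j-m(z_j)\|\to0$, and a subsequence of $z_j$ converges to a minimizer of the original problem. For large $j$, $\nu_j$ lies in the interior of the neighbourhood. Optimality in $\nu$ gives (4) at $\nu_j$, with $v_j=2j(m(z_j)-\nu_j)$ and $K=j$. Optimality in $z$ gives (5). □

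To make a law of mass less than 1 interior, we will mix it with the uniform measure $\mu^\circ$ of mass $p$ on the grid (mass $1/2$ if $p=0$). This does not change whether the law is feasible.

### Sublinear Memory Forces Exponential Marginal Costs

**Lemma 3 (Periodicity).** *Suppose $\operatorname{mem}_f(N)\le k\le N-4$, and let $v$ be a marginal cost on $\{h,\dots,Nh\}$. There are $\ell\in\{1,\dots,k\}$ and $\gamma>0$ such that $v(x+\ell h)=\gamma v(x)$ whenever $x$ and $x+\ell h$ belong to $\{(k+3)h,\dots,(N-k)h\}$.*

*Proof.* By scaling, take $h=1$. Let $\mu$ and $K$ be as in (4), and let $J=\{1,\dots,N-k-2\}$. For each of the $k+1$ values $r\in\{2,\dots,k+2\}$, put $v_r=(v(r+j))_{j\in J}$. The conclusion holds if some $v_r$ is zero, or if two of them are positive multiples of each other. Suppose instead that the unit vectors $e_r=v_r/\|v_r\|$ are all defined and distinct.

Define measures of mass at most 1 on $J$ by $\lambda_r(j)=(1-e_r(j))/(2|J|)$. There is a $\Delta>0$ such that, for all $r'\ne r$,

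$$\langle v_r,\lambda_{r'}-\lambda_r\rangle=\frac{\|v_r\|\,(1-\langle e_r,e_{r'}\rangle)}{2|J|}\ge\Delta.\tag{6}$$

For small $\eta>0$, build an MDP whose only decision is at a state $s$:

- For each $r$, with probability $\eta$ the run goes from $s_0$ to $s$ at total cost $r$, through a separate intermediate state.
- For each $x\le N$, with probability $\mu(x)-\eta\sum_r\lambda_r(x-r)$ it goes from $s_0$ to a goal $g_x$ at cost $x$.
- At $s$, action $a_r$ leads to $g_j$ at cost $j$ with probability $\lambda_r(j)$.
- All remaining probability leads to a dead-end at cost 1.

These probabilities are valid because $\mu$ is interior, and every run costs at most $N$. Playing $a_r$ after accumulating cost $r$ gives the success law $\mu$.

Consider any policy, with success law $\nu$, and let $\pi(r'\mid r)$ be its probability of playing $a_{r'}$ after cost $r$. Then $\|\nu-\mu\|\le2(k+1)\eta$, and (6) gives

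$$\langle v,\nu-\mu\rangle\ge\eta\Delta\sum_r\big(1-\pi(r\mid r)\big).$$

For a $k$-state controller, conditioning on its memory value $i$ at $s$ gives

$$\sum_r\pi(r\mid r)=\sum_{i}\sum_r\mathbb P(i\mid r)\,\mathbb P(a_r\mid s,i)\le k.$$

The same bound holds for mixtures. So $\langle v,\nu-\mu\rangle\ge\eta\Delta$. If $\nu$ is feasible and $\eta$ is small enough, (4) yields

$$\rho(\nu)\ge\rho(\mu)+\eta\Delta-4K(k+1)^2\eta^2>\rho(\mu).$$

No mixture of $k$-state controllers is optimal, a contradiction. □

Lemma 3 still allows an exponential multiplied by an arbitrary periodic factor. We remove that factor by refining the grid and letting each atom choose its best position within one period.

**Lemma 4 (Exponential form).** *Assume (ii). For every marginal cost $v$ on $\Gamma=\{h,\dots,Nh\}$, there are real $a,\theta$ such that $v(c)=ae^{-\theta c}$ for $2h\le c\le(N-1)h$.*

*Proof.* Let $\mu$ and $K$ be as in (4). Choose a closed ball $\mathcal B$ around $\mu$ that consists of interior laws and on which (4) holds. Choose $N_n\to\infty$ such that $k_n=\operatorname{mem}_f(N_n)$ satisfies $k_n/N_n\to0$.

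Let $\Gamma_n$ be the grid with $N_n$ points and largest point $(N+1)h$. For $c\in\Gamma$, let the window $W_{n,c}$ consist of the first $k_n$ points of $\Gamma_n$ that are at least $c$. The windows shrink to the points of $\Gamma$. For large $n$ they are disjoint and lie in the range covered by Lemma 3.

For a measure $z$ on these windows, let $\bar z\in\mathbb R^\Gamma$ list the window masses. Apply Lemma 2 on $\Gamma_n$ with

$$Z=\{z\ge0:\bar z\in\mathcal B\},\qquad m(z)=\Big(1-\frac1n\Big)z+\frac{\mu^\circ}n,\qquad \psi(z)=\langle v,\bar z\rangle-(K+1)\|\bar z-\mu\|^2.$$

By (A1) and compactness of $\mathcal B$, $\rho(m(z))-\rho(\bar z)\to0$ uniformly over feasible $z$. By (4), $\rho(\bar z)-\psi(z)$ exceeds its value at $\bar z=\mu$ by at least $\|\bar z-\mu\|^2$. We can therefore select points $z_n$ and marginal costs $v_n$ on $\Gamma_n$ that satisfy (5), with $\bar z_n\to\mu$.

Put $u_n=(1-1/n)v_n$ and $b_n=v-2(K+1)(\bar z_n-\mu)$, so that $b_n\to v$. For large $n$, $\bar z_n$ lies in the interior of $\mathcal B$. We may then add a little mass at any point of a window, or remove a little from a point carrying mass, without leaving $Z$. Thus (5) gives

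$$\min_{x\in W_{n,c}}u_n(x)=b_n(c)\qquad(c\in\Gamma).$$

By Lemma 3, $u_n(x)=e^{-\theta_nx}\omega_n(x)$ on the windows, where $\omega_n$ has a period of at most $k_n$ grid steps. Its minimum $a_n$ is attained in every window. So $u_n(x)\ge a_ne^{-\theta_nx}$ throughout each window, with equality at some point. The intermediate value theorem gives

$$b_n(c)=a_ne^{-\theta_nx_{n,c}}$$

for a real $x_{n,c}$ between the ends of $W_{n,c}$. In particular $x_{n,c}\to c$.

Pass to a subsequence with $\theta_n\to\theta\in[-\infty,\infty]$. If $\theta$ is finite, then $a_n$ converges and $v(c)=ae^{-\theta c}$. If $\theta=+\infty$, comparison with the bounded sequence $b_n(h)$ gives $v(c)=0$ for $c\ge2h$. If $\theta=-\infty$, comparison with $b_n(Nh)$ gives $v(c)=0$ for $c\le(N-1)h$. □

### A Differential Equation in the Success Probability

Fix a probability distribution $w$ with positive masses $w_1,\dots,w_d$ at costs $x_1<\dots<x_d$, where $d\ge2$. Define

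$$w_i^\theta=\frac{w_ie^{-\theta x_i}}{\sum_jw_je^{-\theta x_j}},\qquad M(\theta)=\sum_iw_i^\theta x_i,$$

extended to $\theta=\pm\infty$ by limits. The map $M$ is a decreasing homeomorphism from $[-\infty,\infty]$ onto $[x_1,x_d]$, and $\bar x=M(0)$ is the mean of $w$.

We vary only the success probability. Put

$$V(\sigma)=\rho(e^\sigma w)\qquad\text{for }\sigma\le0\text{ with }e^\sigma\ge p.$$

A $C^1$ function $\varphi$, defined near $\sigma_0<0$, *touches* $V$ at $\sigma_0$ if $V-\varphi$ has a local minimum there relative to the domain of $V$. The endpoint $\sigma_0=\ln p$ is allowed.

**Lemma 5 (Slope equation).** *Assume (ii). If $\varphi$ touches $V$ at $\sigma_0$, then there is a $\theta\in[-\infty,\infty]\setminus\{0\}$ with*

$$V(\sigma_0)=M(\theta),\qquad\varphi'(\sigma_0)=-1/\theta.$$

*Proof.* Assume $\varphi(\sigma_0)=V(\sigma_0)$. Let $z=(\alpha,\beta,\sigma)$ range over a small box $Z$ centred at $z_0=(1,0,\sigma_0)$. Choose it so that $\alpha>0$, $\sigma<0$, the costs $c_i=\alpha x_i+\beta$ lie in $[x_1/2,2x_d]$, and $V(\sigma)\ge\varphi(\sigma)$ wherever $V$ is defined. Put

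$$\mu_z=e^\sigma\sum_iw_i\delta_{c_i},\qquad\psi(z)=\alpha\varphi(\sigma)+\beta-\|z-z_0\|^2.$$

For feasible $\mu_z$, Lemma 1 gives

$$\rho(\mu_z)-\psi(z)=\alpha\big(V(\sigma)-\varphi(\sigma)\big)+\|z-z_0\|^2,$$

which has its unique minimum at $z_0$.

*Rounding to a grid.* Take the grid with $N$ points and mesh $h=3x_d/N$. Round a cost $c$ to $h\lfloor c/h+U_1+U_2\rfloor$, where $U_1,U_2$ are independent and uniform on $[0,1]$. If a function $u$ on the grid has piecewise linear interpolant $\bar u$, its expected value at the rounded cost is

$$\tilde u(c)=\int_0^1\bar u(c+ht)\,dt,\qquad\text{with}\qquad\tilde u'(c)=\frac{\bar u(c+h)-\bar u(c)}h.\tag{7}$$

So the rounded version of $\mu_z$ is a $C^1$ function of $z$. Mix it with $\mu^\circ$, giving $\mu^\circ$ weight $1/N$, and call the result $m(z)$. By (A1) and compactness, $\rho(m(z))-\rho(\mu_z)\to0$ uniformly over feasible $z$.

Lemma 2 now supplies points $z_N\to z_0$ and marginal costs $v_N$. For large $N$, $z_N$ is in the interior of $Z$, so (5) is an equality of gradients. Write $u=(1-1/N)v_N$ and $q_i=e^\sigma w_i\tilde u'(c_i)$, evaluated at $z_N$. The derivatives in $\beta$, $\alpha$, and $\sigma$ give, respectively,

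$$\sum_iq_i\to1,\qquad\sum_iq_ix_i\to V(\sigma_0),\qquad e^\sigma\sum_iw_i\tilde u(c_i)\to\varphi'(\sigma_0).\tag{8}$$

*Identifying the limits.* By Lemma 4, $u(c)=a_Ne^{-\theta_Nc}$ at all grid points involved. The first limit in (8) implies $a_N\theta_N\ne0$ for large $N$. Pass to a subsequence with $\theta_N\to\theta\in[-\infty,\infty]$.

We have $\bar u(c+h)=e^{-\theta_Nh}\bar u(c)$, and $\bar u(c_i)=a_Ne^{-\theta_Nc_i'}$ for some $c_i'$ within $h$ of $c_i$. By (7), the $q_i$ are proportional to $w_ie^{-\theta_Nc_i'}$. Their sum tends to 1, so $q\to w^\theta$. The second limit in (8) gives $V(\sigma_0)=M(\theta)$.

Since $\bar u$ is monotone on the relevant range, $\tilde u(c_i)$ lies between $\bar u(c_i)$ and $\bar u(c_i+h)$. Thus $-\tilde u(c_i)/\tilde u'(c_i)$ lies between

$$\frac h{e^{\theta_Nh}-1}\qquad\text{and}\qquad\frac h{1-e^{-\theta_Nh}}.$$

These two numbers differ by $h$ and enclose $1/\theta_N$. The third sum in (8) therefore differs from $-(1/\theta_N)\sum_iq_i$ by at most $h\sum_iq_i$. It follows that $-1/\theta_N\to\varphi'(\sigma_0)$. This limit is finite, so $\theta\ne0$. □

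### Solving the Equation

For $t\in[x_1,x_d]$, let $I(t)$ be the least value of $\mathrm{KL}(Q\|w)$ over distributions $Q$ of mean $t$. For finite $\theta$,

$$\mathrm{KL}(Q\|w)=\mathrm{KL}(Q\|w^\theta)-\theta\,\mathbb E_Q[C]-\ln\sum_iw_ie^{-\theta x_i}.$$

So the minimizer at $t=M(\theta)$ is $w^\theta$, and $I'(M(\theta))=-\theta$. The function $I$ is continuous and vanishes only at $\bar x$. For $p>0$, (2) gives

$$H_p(e^\sigma w)=\min\{t:I(t)\le\sigma-\ln p\}.\tag{9}$$

*Proof of Theorem 1.* Assume (ii). Touching points are dense, as one sees by minimizing $V(\sigma)+K(\sigma-\sigma_1)^2$ near any $\sigma_1$ for large $K$. By Lemma 5, $V$ takes values in $[x_1,x_d]$ and is not identically $\bar x$ on any interval.

Let $F(t)=-1/M^{-1}(t)$ for $t\ne\bar x$. This function is continuous, nonpositive below $\bar x$, and nonnegative above it.

*Step 1: $V'=F(V)$ on every interval where $V\ne\bar x$.* On such an interval, let $\hat V$ be $V$ minus a primitive of $F(V)$. By Lemma 5, every function touching $\hat V$ at an interior point has derivative zero there.

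Suppose $a<b$ and $\hat V(b)<\hat V(a)$. Choose $\kappa>0$ with $\hat V(b)+\kappa b<\hat V(a)+\kappa a$. For small $\epsilon>0$, the function

$$\hat V(\sigma)+\kappa\sigma+\frac{\epsilon}{b-\sigma}$$

attains its minimum over $[a,b)$ at an interior point. This gives a touching function with negative derivative, a contradiction. The case $\hat V(b)>\hat V(a)$ is symmetric, so $\hat V$ is constant.

Two consequences follow.

- (a) Once $V$ is below $\bar x$, it is nonincreasing from then on. Once it is above $\bar x$, it is nondecreasing from then on.
- (b) While $V\notin\{x_1,\bar x,x_d\}$, we have $\frac d{d\sigma}I(V(\sigma))=(-\theta)(-1/\theta)=1$.

*Step 2: the case $p>0$.* No function touches $V$ at $\sigma_0=\ln p$. If $\varphi$ did, so would $\varphi-(\sigma-\sigma_0)$, because the domain lies to the right of $\sigma_0$. Lemma 5 would then give both functions the same derivative.

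If $V(\sigma_0)\ne\bar x$, Step 1 makes $V$ Lipschitz near $\sigma_0$, and a sufficiently steep line touches it there. Hence $V(\sigma_0)=\bar x$. A constant does not touch $V$ at $\sigma_0$ either, so $V<\bar x$ at points arbitrarily close to $\sigma_0$.

By (a), $V$ is nonincreasing and below $\bar x$ on $(\sigma_0,0]$. By (b), $I(V(\sigma))=\sigma-\ln p$ until $V$ reaches $x_1$, if it does, and then $V$ stays there. Comparison with (9) gives $V(\sigma)=H_p(e^\sigma w)$.

The distribution $w$ was arbitrary, and laws with one atom are covered by Lemma 1. Thus $\rho=H_p$, which is (iii).

*Step 3: the case $p=0$.* Since $\rho(\delta_1)=1$ and $\rho(\delta_2)=2$, some distribution $w$ on $\{1,2\}$ has $\rho(w)=3/2$. For this $w$, there is a $\sigma_1$ near 0 with $V(\sigma_1)\in(1,2)\setminus\{\bar x\}$.

The domain of $V$ is now $(-\infty,0]$. As $\sigma$ decreases from $\sigma_1$, (b) shows that $I(V)$ falls at unit rate, so $V(\sigma_2)=\bar x$ for some $\sigma_2<\sigma_1$. By (a), $V=\bar x$ on all of $(-\infty,\sigma_2]$. This was excluded above, so (ii) is impossible. □

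**Corollary 1.** *Let $0<p<1$. Every conditional criterion that depends only on $\mu/|\mu|$, including SCC-SSP, needs $\Theta(B)$ memory states. So does every conditional criterion that can be strictly improved by turning a success into a failure.*

*Proof.* By (9), $H_p(w)<H_p(pw)$ whenever $w$ has at least two atoms. By Proposition 1, $H_p$ never rewards failure. Neither kind of criterion can satisfy (iii). □

**Discussion.** Each hypothesis excludes another way of obtaining stationary policies. Constrained MDPs use the cost of failed runs. The lexicographic order of S3P is not continuous. Maximizing the success probability violates (A3). Adding $\mathrm{KL}(Q\|\mu)$ to the objective in (1) preserves stationarity, by Proposition 2, but makes the ranking depend on the unit of cost.

## 6 Conclusion and Future Work

Under (A1)–(A3), a planner that imposes a safety threshold and ignores the cost of failed runs has two options. It can use the entropic conditional cost, which has stationary optimal policies, can be optimized in polynomial time, and never rewards failure. Or it can use any other ranking, in which case the cost augmentation of SCC-SSP is necessary up to a constant factor.

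The result has limits. The entropic conditional cost is an optimistic score: its optimum is a lower bound on the SCC-SSP optimum, and its optimal policy may exceed the threshold and have a larger conditional mean. The memory lower bound concerns exact optimality on instances with $O(B)$ states, and is not a computational hardness result. Benchmark experiments, and a heuristic search method for (3) that avoids enumerating the states, remain to be developed.
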